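# Nonstochastic bandits with moving experts: Movement costs, stable systems and fading memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a reactive environment, actions influence later costs. Bandit algorithms usually cope by following one expert for a long period, which gives regret bounds exponential in the expert's description length $k$. We give an algorithm whose expected regret, relative to the cost an expert would have incurred on its own, is $O((1+k)T^{\beta})$. Here $\beta=\max\{\frac23,\frac{d+1}{d+2}\}$ for a dimension parameter $d$, and there is an additional logarithmic factor if $d=1$.

The bound holds in three settings. The first is Lipschitz costs plus movement costs in a metric space of dimension $d$. The second is Lipschitz costs on the $d$-dimensional state of a known contracting system with observed disturbances. The third is an unknown environment with $K$ actions whose memory fades at a known geometric rate $\rho$, where $d=\log K/\log(1/\rho)$. Throughout, the environment's rules are fixed in advance, and the experts do not read the observed costs.

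For $d\ge1$, the exponent is the one that is optimal without any reactivity. For $N$ experts with $\log T\le\log N\le T/\log^3T$, we determine the minimax regret up to logarithmic factors, for every totally bounded metric space in the first setting and every known rate of fading in the third. The algorithm passes control between nearby experts on many time scales. Its analysis bounds the correlations of its cost estimates by the rank of a product of projections.

*Keywords:* Nonstochastic bandit; Expert advice; Countable expert class; Reactive environments; Movement costs; Policy regret

## 1. Introduction

In the bandit game with expert advice, a learner consults a class of experts, plays an action, and observes only that action's cost. With $K$ actions and $N$ experts, the Exp3 variant known as Exp4 has regret $O(\sqrt{KT\log N})$ after $T$ rounds [4]. The dependence on $N$ is logarithmic because each observation is credited to all experts who recommended the action played. For a countable class with prior weights $w^i$, the role of $\log N$ is taken by the *complexity* $k^i=-\log w^i$.

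Matters change if actions have after-effects. We then want to compete with the *hypothetical* cost of an expert, that is, its cost had it been followed all along. An expert who takes over from another inherits a foreign past and needs time to recover. Poland [16] therefore gives control to one expert for periods of growing length. His bound on the hypothetical regret grows as $T^{4/5}$ and contains the term $(w^i)^{-12.5}$. He points out that such terms are exponential in $k^i$, and asks for special cases in which they can be avoided.

The two techniques are in conflict. Sharing observations works best if the learner samples a new expert in every round, while recovery calls for rare changes. We show how to resolve this conflict at the optimal rate.

### 1.1. Results of this work

For $d\ge0$, let $\beta=\max\{\frac23,\frac{d+1}{d+2}\}$. Let $L_d=\log^{2/3}T$ if $d=1$, and $L_d=1$ otherwise. Our bounds on the expected regret relative to expert $i$ have the form

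$$O\big((1+k^i/\kappa)\,\kappa^{1-\beta}\,T^{\beta}L_d\big),\tag{1}$$

where $\kappa\in[1,T]$ is a parameter of the learner. For $\kappa=1$, this is linear in the complexity. For $N$ experts and $\kappa=\log N$, it is $O(T^\beta(\log N)^{1-\beta}L_d)$. The same bounds hold with probability $1-\gamma$, for all experts at once, if $\log(3/\gamma)$ is added to $k^i$.

To state the minimax results, take sequences $(n_j)$ and $(\varphi_j)$, let $\kappa=\log N$, and put

$$G_j=\sqrt{\kappa n_jT}+(\kappa n_j\varphi_j)^{1/3}T^{2/3},\qquad R^*=\max_{j\ge1}\min\{\varphi_{j-1}T,\ G_j\}.\tag{2}$$

We say that *the minimax regret is $R^*$ up to logarithms* if the optimal worst-case regret, over environments and classes of $N$ experts, lies between $cR^*/\log^{3/2}T$ and $CR^*\log^{2/3}T$ whenever

$$T\ge T_0\quad\text{and}\quad\log T\le\log N\le T/\log^3T.\tag{3}$$

Here $c,C,T_0$ are absolute positive constants. The three settings below are defined fully in Section 3.

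**Theorem 1** (Movement costs). *Let the actions form a known, totally bounded metric space of diameter $1$. Let $n_j$ be the least number of cells in a partition of it into sets of diameter at most $\varphi_j=2^{-j}$. Lipschitz cost functions and the experts' advice are fixed in advance. The learner and the experts each pay for their own movement.*

*(i) If $n_j=O(2^{jd})$, then (1) is achievable for any countable class of experts.*

*(ii) For every such space, the minimax regret is $R^*$ up to logarithms.*

**Theorem 2** (Stable systems). *Consider a known contracting system with observed disturbances, whose state space has partition numbers $n_j=O(2^{jd})$. The disturbances and the Lipschitz costs on the state are fixed in advance. Then (1) is achievable for any countable class of deterministic feedback policies that do not read the costs. On the state space $[0,1]^d$ and in the range (3), this is optimal up to logarithmic factors, even for the system without memory.*

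Neither convexity of the costs nor linearity of the system or the policies is needed.

**Theorem 3** (Fading memory). *Consider an unknown, time-varying environment with $K\ge2$ actions. Suppose that the history before the last $j$ actions changes the expected cost by at most $\varphi_j$, where $1=\varphi_0\ge\varphi_1\ge\cdots\ge0$ is known. The experts' advice is fixed in advance.*

*(i) If $\varphi_j=\rho^j$ with $0<\rho<1$, then (1) is achievable for any countable class of experts, with $d=\log K/\log(1/\rho)$.*

*(ii) For every $K$ and $(\varphi_j)$, the minimax regret is $R^*$ up to logarithms, with $n_j=K^j$. In particular, the exponent in (i) is optimal.*

Thus there is a transition at $K\rho=1$. Up to this point, an infinite fading memory has the same exponent $\frac23$ as a switching cost.

All upper bounds come from one algorithm. At each time, it groups the experts at several resolutions, according to where they currently are. It often redraws the expert in control within a fine group, which is cheap. It rarely does so within a coarse group, which is expensive.

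The difficulty is that the experts move, so the groups at different times are unrelated. Our main observation (Lemma 5) is that every redrawing acts as an orthogonal projection. The correlation between the cost estimates of two rounds is then a trace, bounded by the smallest number of groups used in between. This holds however the experts move.

### 1.2. Motivation

Treatments, prices and advertisements have after-effects, and rules for choosing them depend on side information. Classes of such rules are typically exponentially large. The extreme case is the class of all programs, for which we obtain a universal learner with regret linear in program length (Corollary 13).

Theorem 3 also covers hidden Markov dynamics. Suppose that each action moves an unobserved state by an arbitrary, time-dependent kernel which contracts total variation by a factor $\rho$. If the cost depends on the action and the resulting state, then $\varphi_j=\rho^j$, whatever the number of states.

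### 1.3. Related work

The closest work is that of Koren, Livni and Mansour [11,12]. They determine, up to logarithms, the regret of bandits with metric movement costs relative to a *fixed action*. They also find that movement is free for Lipschitz costs in dimension at least one. The idea of redrawing within a subtree, at a frequency depending on its diameter, is theirs.

Their algorithm modifies the cost estimates so as to preserve the weights of the subtrees of one fixed tree. Moving experts do not form such a tree. Theorem 1 and Remark 11 recover their rates and extend them to arbitrary advice, with logarithmic dependence on $N$.

Long periods of control are used in [3,6,16], and for switching among controllers in [13]. Treating the experts as arms gives bounds polynomial in $N$. One can also combine long periods with the shared estimates of Exp4. This is the case $m=1$ of our Theorem 7, and it gives the exponent $\frac{d+2}{d+3}$. For two actions and $\rho=\frac12$, for instance, that exponent is $\frac34$, while the optimal one is $\frac23$.

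Costs with memory under full information go back to [14]. Fading-memory opponents in partially observable Markov games are treated in [2], with one policy per epoch. Bandit control of linear systems with convex costs is studied in [5,8]. Computing the trajectory a policy would have had is a familiar device in online control [1,18], and we use it for Theorem 2.

Hu and Wager [9] weight observations by a window of recent actions, in order to evaluate one policy in a stationary, partially observed system. With uniformly random actions, their error is of order $T^{-1/(d+2)}$. Their policies may read the observed state, unlike those of Theorem 3. For $d\ge1$, our regret per round has the same exponent, although our environment changes with time and we pay for exploration.

Our weight update is related to implicit exploration [15]. The lower bounds use the multi-scale random walk of Dekel, Ding, Koren and Peres [7], the usual Lipschitz bumps [10], and concatenation of independent games as in [17].

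### 1.4. What the adversary and the experts may see

Without a restriction on reactivity, sublinear hypothetical regret is impossible [3]. Our adversary chooses the environment's rules in advance, and the environment then reacts to the learner as specified in each theorem. The learner need not know the advice before the round to which it refers.

Experts may read side information that the learner does not influence. In Theorem 2 they may also read the state, because the learner can simulate them.

The experts of [16] are more general, so our results do not contain those of that paper. The difference matters: if we assume only that each expert recovers at a geometric rate, the exponent of Theorem 3 can be unattainable (Proposition 15).

### 1.5. Discussion

Like Exp4, our algorithm keeps one weight per expert. We remove the exponential dependence on complexity from the regret, but not from the running time. The optimal exponent uses knowledge of the rate of fading, whereas sublinear regret does not (Corollary 13). We leave open the remaining logarithmic gaps, and the best dependence on $k^i$ that can be had for all experts simultaneously.

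## 2. Bandits with moving experts

### 2.1. Notation

The experts $i=1,2,\dots$ have weights $w^i>0$ with $\sum_iw^i\le1$. The class may be finite. Logarithms are natural unless a base is shown.

Expert $i$ has a nonrandom hypothetical cost $c_t^i\in[0,1]$ in round $t$. The learner incurs a random cost $C_t\in[0,1]$. A subscript $1{:}T$ or $B$ denotes a sum over those rounds. The regret is

$$\Delta^i=C_{1:T}-c^i_{1:T}.$$

### 2.2. The game

We first study an abstract game that contains all three settings. It has $m\ge1$ levels, with positive integers $n_0=1,n_1,\dots,n_m$. For each round $t$ and each $j\le m$, there is a nonrandom partition $\mathcal P_t^j$ of the experts into at most $n_j$ nonempty cells. No relation between different partitions is assumed.

In round $t$, the following happens.

1. The learner follows an expert $I_t$ and incurs the cost $C_t$.
2. It sees the partitions $\mathcal P_t^j$. Let $A_t$ be the cell of $I_t$ in $\mathcal P_t^m$. It obtains a *reading* $C_t^i\in[0,1]$ for each $i\in A_t$.
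3. It may perform *handovers*. A handover of level $j\in\{1,\dots,m\}$ replaces the current expert by one from the same cell of $\mathcal P_t^{j-1}$.

A handover of level 1 is unrestricted and opens a new *block*. The choice of $I_1$ counts as such a handover after round $0$.

A handover of level $j$ causes an error of at most $\delta_j(h)\in[0,1]$ in the $h$-th following round, where $\sum_{h\ge1}\delta_j(h)\le\delta_j$. There is also a resolution error $\varepsilon\ge0$. The error allowed in round $t$ is

$$e_t=\varepsilon+\sum_{(s,j)}\delta_j(t-s),$$

where the sum runs over the handovers after rounds $s<t$, and $j$ is their level.

Call a learner *committed* if the times and levels of its handovers are nonrandom, and it chooses the experts within a block without using that block's costs or readings. For a given block, let $\mathcal A$ be the sigma algebra of everything before it. Let $\mathcal A^+$ also contain the experts followed in the block. We assume that, for committed learners and all rounds $t$ of the block,

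$$\big|\mathbf E(C_t^i\mid\mathcal A^+)-c_t^i\big|\le e_t\quad(i\in A_t),\qquad \mathbf E(C_t\mid\mathcal A^+)\le c_t^{I_t}+e_t.\tag{4}$$

### 2.3. The algorithm Relay

The parameters are a learning rate $\eta>0$ and integer periods $\tau_1,\dots,\tau_m\ge1$. Every draw uses fresh randomness.

> **Algorithm Relay**
>
> Set $v^i:=w^i$ for all $i$. For each block $B$ of $\tau_1$ consecutive rounds (the last may be shorter):
>
> 1. Set $p^i:=v^i/\sum_{i'}v^{i'}$ and $\hat c^i:=0$ for all $i$. Draw $I\sim p$.
> 2. For each $t\in B$:
>    - Follow $I_t:=I$. Add $C_t^i/p(A_t)$ to $\hat c^i$ for every $i\in A_t$.
>    - Unless $t$ ends the block, go through all $j\ge2$ for which $\tau_j$ divides $t$. For each, redraw $I$ from $p$ conditioned on the cell of $I$ in $\mathcal P_t^{j-1}$.
> 3. Set $v^i:=v^i/(1+\eta\hat c^i)$ for all $i$.

Relay is committed, so (4) applies and the numbers $e_t$ are nonrandom.

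### 2.4. Analysis

Put $\nu=\sum_{j=1}^mn_j\tau_j$. The first two lemmas concern one block $B$ with distribution $p$. We write $c_B^p=\sum_ip^ic_B^i$.

**Lemma 4.** *Given $\mathcal A$, every $I_t$ with $t\in B$ has distribution $p$. Moreover,*

$$\big|\mathbf E(\hat c^i\mid\mathcal A)-c^i_B\big|\le e_B\quad\text{for all }i,\qquad \mathbf E(C_B\mid\mathcal A)\le c_B^p+e_B.$$

**Proof.** Redrawing within the cells of a nonrandom partition preserves $p$. Hence the event $i\in A_t$ has probability equal to the $p$-mass of the cell of $i$. This cancels the denominator of the estimate. Both inequalities follow by conditioning on $\mathcal A^+$ and using (4). □

The next lemma is the central step.

**Lemma 5.** $\mathbf E\big(\sum_ip^i(\hat c^i)^2\mid\mathcal A\big)\le2\nu|B|$.

**Proof.** We condition on $\mathcal A$ throughout. Since the readings lie in $[0,1]$, the left side is at most $\sum_{s,t\in B}\Theta_{s,t}$, where

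$$\Theta_{s,t}=\mathbf E\,\frac{p(A_s\cap A_t)}{p(A_s)\,p(A_t)}.$$

Fix $s\le t$, and work in the Hilbert space $L^2(p)$. The transition operator of a handover of level $j$ averages a function over the cells of a partition. It is therefore an orthogonal projection of rank at most $n_{j-1}$.

Let $M$ be the product, in order of time, of these operators for the handovers after rounds $s,\dots,t-1$. Then $\|M\|\le1$. Since $I_s\sim p$, we have for all sets $A,A'$

$$\mathbf P(I_s\in A,\ I_t\in A')=\langle\mathbb 1_A,M\mathbb 1_{A'}\rangle .$$

Put $\psi_A=\mathbb 1_A/\sqrt{p(A)}$. As $A$ runs over the cells of one partition, these functions are orthonormal. Define two finite matrices, indexed by $A\in\mathcal P_s^m$ and $A'\in\mathcal P_t^m$:

$$Q_{A,A'}=\langle\psi_A,\psi_{A'}\rangle,\qquad Q'_{A,A'}=\langle\psi_A,M\psi_{A'}\rangle .$$

Both have operator norm at most $1$, and

$$\Theta_{s,t}=\sum_{A,A'}Q_{A,A'}Q'_{A,A'}=\operatorname{tr}(Q^\top Q').$$

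All eigenvalues of $Q^\top Q'$ have modulus at most $1$, and at most $\operatorname{rank}Q'$ of them are nonzero. Consequently,

$$\Theta_{s,t}\le\operatorname{rank}Q'\le\min\{n_m,\operatorname{rank}M\}.$$

Let $j$ be the largest level with $t-s<\tau_j$. It exists because $t-s<\tau_1$. If $j=m$, then $\Theta_{s,t}\le n_j$. If $j<m$, one of the rounds $s,\dots,t-1$ is a multiple of $\tau_{j+1}$. Then $M$ has a factor of rank at most $n_j$, and again $\Theta_{s,t}\le n_j$. By symmetry,

$$\Theta_{s,t}\le\sum_{j=1}^mn_j\mathbb 1_{|t-s|<\tau_j}\qquad\text{for all }s,t\in B.$$

Summing over $s$ and $t$ proves the lemma. □

**Lemma 6.** *There is a random variable $Z$ with $\mathbf EZ\le0$ and $\mathbf P(Z>3\log(3/\gamma))\le\gamma$ for all $\gamma\in(0,1)$, such that for all $i$,*

$$\Delta^i\le3e_{1:T}+3\eta\nu T+\frac{2k^i+Z}{\eta}.$$

**Proof.** For each block, Lemmas 4 and 5 give

$$\begin{aligned}
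\mathbf E\Big(\sum_i\frac{p^i}{1+\eta\hat c^i}\Bigm|\mathcal A\Big)&\le\exp\big(-\eta c^p_B+\eta e_B+2\eta^2\nu|B|\big),\\
\mathbf E(1+\eta\hat c^i\mid\mathcal A)&\le\exp\big(\eta c_B^i+\eta e_B\big),\\
\mathbf E(\mathrm e^{\eta C_B}\mid\mathcal A)&\le\exp\big(\eta c_B^p+\eta e_B+\eta^2\nu|B|\big).
\end{aligned}$$

The first line uses $\frac1{1+x}\le1-x+x^2$ for $x\ge0$. The third uses Hoeffding's lemma and $0\le C_B\le|B|\le\nu$.

Let $\bar c$ be the sum of $c_B^p$ over the blocks, and let $v^i$ be the final weights. Multiplying over the blocks shows that each of the following variables has expectation at most $1$:

$$\begin{aligned}
M_1&=\Big(\sum_iv^i\Big)\exp\big(\eta\bar c-\eta e_{1:T}-2\eta^2\nu T\big),\\
M_2&=\sum_iw^i\,\frac{w^i}{v^i}\exp\big(-\eta c^i_{1:T}-\eta e_{1:T}\big),\\
M_3&=\exp\big(\eta C_{1:T}-\eta\bar c-\eta e_{1:T}-\eta^2\nu T\big).
\end{aligned}$$

Put $Z=\log(M_1M_2M_3)$. Jensen's and Markov's inequalities, applied to each factor, give the two properties of $Z$. Keeping only the $i$-th term in both sums yields

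$$Z\ge-2k^i+\eta\Delta^i-3\eta e_{1:T}-3\eta^2\nu T.\qquad\square$$

**Theorem 7.** *For $\kappa\ge1$, put*

$$S_0=\sum_{j=1}^mn_j,\qquad S_1=\sum_{j=1}^m\sqrt{n_j\delta_j},\qquad\Gamma=\sqrt{\kappa TS_0}+\kappa^{1/3}(TS_1)^{2/3}.$$

*Run Relay with $\eta=\kappa/\Gamma$ and $\tau_j=1+\lfloor\sqrt{\delta_j/(\eta n_j)}\rfloor$. Then, with $Z$ as in Lemma 6, all experts satisfy*

$$\Delta^i\le3\varepsilon T+\Big(12+\frac{2k^i+Z}{\kappa}\Big)\Gamma.$$

*The same bound holds if the game is stopped at a fixed earlier round.*

**Proof.** The initial handover contributes at most $\min\{\delta_1,T\}\le\delta_1^{1/3}T^{2/3}\le\Gamma$ to $e_{1:T}$. There are at most $T/\tau_j$ other handovers of level $j$. Hence

$$\begin{aligned}
e_{1:T}+\eta\nu T&\le\varepsilon T+\Gamma+T\sum_j\Big(\frac{\delta_j}{\tau_j}+\eta n_j\tau_j\Big)\\
&\le\varepsilon T+\Gamma+2T\sqrt\eta\,S_1+T\eta S_0 .
\end{aligned}$$

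By the definition of $\Gamma$, both $T\sqrt\eta S_1$ and $T\eta S_0$ are at most $\Gamma$. Now apply Lemma 6. For an earlier stopping round, apply it with that round as the horizon. □

**Corollary 8.** *Let $0<\lambda<1$. Suppose that for every $m$ the game can be set up with $n_j=O(\lambda^{-jd})$, $\delta_j=O(\lambda^j)$ and $\varepsilon=O(\lambda^m)$, with constants independent of $m$. Then Relay achieves (1).*

**Proof.** Let $D=\max\{1,d\}$ and $r=(\kappa/T)^{1/(D+2)}$, so that $Tr=\kappa^{1-\beta}T^\beta$. Take the least $m\ge1$ with $\lambda^m\le r$. Then $\varepsilon=O(r)$ and $S_0=O(r^{-D})$. Moreover, $S_1=O(\sum_{j\le m}\lambda^{j(1-d)/2})$. This is $O(r^{(1-D)/2})$ for $d\neq1$ and $O(\log T)$ for $d=1$. Substituting $\kappa=Tr^{D+2}$ gives $\Gamma=O(TrL_d)$. □

From now on, let $\ell=1+\log_2T$.

**Corollary 9.** *Assume (3) and $1=\varphi_0\ge\varphi_1\ge\cdots$. Assume also that either $\varphi_j=2^{-j}$ for all $j$, or $n_j\ge2^j$ for all $j$. Suppose that for every $m$ the game can be set up with*

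$$\varepsilon\le\varphi_m,\qquad n_j\delta_j\le2\max_{1\le h\le m}n_h\varphi_h\quad(1\le j\le m).$$

*Then Relay has expected regret $O(R^*\log^{2/3}T)$ for $N$ experts, with an absolute constant.*

**Proof.** We may assume $R^*<T$. Let $m\ge1$ be least with $\varphi_mT\le R^*$. Whenever $\varphi_{j-1}T>R^*$, definition (2) forces $G_j\le R^*$, and so $n_j<T$. Also $R^*\ge1$. Under either assumption, therefore, $m$ exists and $m\le\ell$.

Since $G_j\le R^*$ for all $j\le m$, we obtain $\Gamma\le(\ell^{1/2}+(2\ell^2)^{1/3})R^*$. Apply Theorem 7 with the uniform prior, for which $k^i=\kappa$. □

## 3. Reactive environments

We now verify (4) in the three settings.

### 3.1. Movement costs and stable systems

Let $(X,\operatorname{dist})$ be a totally bounded metric space of diameter $1$. For each $j$, fix a partition $\mathcal X^j$ of $X$ into $n_j$ sets of diameter at most $2^{-j}$. The adversary fixes $1$-Lipschitz functions $f_t:X\to[0,1]$. The learner observes $f_t$ only at its own position $x_t$. The learner and the experts start at the same point $x_0$.

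**Definition 10.** (i) In the game with *movement costs*, expert $i$ is a fixed sequence of points $x_t^i$, revealed round by round. After seeing the advice, the learner chooses $x_t\in X$ and pays $f_t(x_t)+\operatorname{dist}(x_{t-1},x_t)$. The experts are charged in the same way.

(ii) In a *controlled system*, action $a_t$ leads to the state $x_t=F_t(x_{t-1},a_t)$ and the cost $f_t(x_t)$. The maps $F_t$, which include the disturbances, are fixed in advance. Each is revealed by the end of its round. The system is *contracting* if, for a known $\rho<1$,

$$\operatorname{dist}(F_t(x,a),F_t(x',a))\le\rho\operatorname{dist}(x,x')\quad\text{for all }t,x,x',a.$$

An expert is a deterministic rule that chooses an action from the earlier states, actions and maps. Its hypothetical cost is $f_t(x_t^i)$, where $x^i_t$ is the trajectory it produces on its own.

Costs that depend on the action are covered by including the last action in the state. In both games, let $\mathcal P_t^j$ group the experts by the cell of $\mathcal X^j$ containing $x_t^i$. A handover of level $j$ then moves the position of the expert in control by at most $2^{1-j}$.

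**Proof of the upper bounds in Theorem 1.** Halve all costs, and play $x_t=x_t^{I_t}$. For $i\in A_t$, use the reading

$$C_t^i=\tfrac12\big(f_t(x_t)+\operatorname{dist}(x_{t-1}^i,x_t^i)\big).$$

It is within $2^{-m}$ of $c_t^i$. The triangle inequality gives

$$C_t\le c_t^{I_t}+\tfrac12\operatorname{dist}(x_{t-1},x_{t-1}^{I_t}).$$

Thus (4) holds with $\varepsilon=2^{-m}$ and $\delta_j=\delta_j(1)=2^{-j}$. Apply Corollaries 8 and 9. □

**Remark 11.** If $X$ has $K$ points, the costs need not be Lipschitz. Take $m=\lceil\log_2T\rceil$ and replace $\mathcal X^m$ by the partition into single points, so that $\varepsilon=0$. With $\mathcal C=\sup_j2^{-j}n_j$, Theorem 7 bounds the regret by

$$\sqrt{KT\log N}+(\mathcal C\log N)^{1/3}T^{2/3},$$

up to factors logarithmic in $T$. For the $K$ constant experts, this is the rate of [12].

**Proof of the upper bound in Theorem 2.** The learner simulates all the trajectories $x^i_t$. In round $t$, it plays the action that $I_t$ takes *on its own trajectory*. Put $z_t=\operatorname{dist}(x_t,x_t^{I_t})$ and $z_0=0$. Contraction gives

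$$z_t\le\rho\Big(z_{t-1}+\sum_j2^{1-j}\Big),$$

where the sum runs over the handovers after round $t-1$. Hence $z_t\le\sum_{(s,j)}2^{1-j}\rho^{t-s}$.

Use the reading $C_t^i=C_t=f_t(x_t)$. For $i\in A_t$, it is within $z_t+2^{-m}$ of $c_t^i$. So (4) holds with $\varepsilon=2^{-m}$, $\delta_j(h)=2^{1-j}\rho^h$ and $\delta_j=2^{1-j}\rho/(1-\rho)$. Apply Corollary 8. □

### 3.2. Fading memory

**Definition 12.** An environment with $K$ actions specifies the distribution of $C_t\in[0,1]$, given the earlier actions and costs and the current action. Its memory *fades at rate* $(\varphi_j)$ if the following holds. Starting from any two histories of equal length, play the same fixed sequence of $j$ actions. Then the expected costs in the last of these rounds differ by at most $\varphi_j$.

An expert is a fixed sequence of actions, revealed round by round. Its hypothetical cost $c_t^i$ is the expected cost in round $t$ if it is followed from round $1$.

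**Proof of the upper bounds in Theorem 3.** Let $\mathcal P_t^j$ group the experts by their last $\min\{j,t\}$ recommendations, up to and including round $t$. There are at most $K^j$ cells. The learner plays the advice of $I_t$ and uses the readings $C_t^i=C_t$.

Let $r_t$ be the minimum of $m$ and the numbers $j-1+t-s$. Here $(s,j)$ runs over the handovers of the current block before round $t$, including the opening one. Because of the opening handover, the last $r_t$ rounds lie in the block.

The actions played in these rounds agree with the advice of $I_t$. This follows by induction. A handover of level $j$ preserves agreement on up to $j-1$ past actions, and following the new expert adds one more. Since $r_t\le m$, the actions also agree with the advice of every $i\in A_t$.

Given $\mathcal A^+$, the actions of the block are fixed. As the learner is committed, the costs still follow the environment's distributions. Hence $\mathbf E(C_t\mid\mathcal A^+)$ and $c_t^i$ are both averages, over earlier histories, of the expected cost after the same $r_t$ actions. They differ by at most $\varphi_{r_t}$. Therefore (4) holds with

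$$\varepsilon=\varphi_m,\qquad\delta_j(h)=\varphi_{j-1+h}\mathbb 1_{j-1+h\le m},\qquad\delta_j=\sum_{h=j}^m\varphi_h.$$

For $\varphi_j=\rho^j$, Corollary 8 applies with $\lambda=\rho$. In general,

$$K^j\delta_j=\sum_{h=j}^mK^{j-h}\,K^h\varphi_h\le2\max_{1\le h\le m}K^h\varphi_h,$$

so Corollary 9 applies. □

Following [16], we can use all programs of a universal Turing machine as experts. We take a prefix-free encoding, with $w^i=2^{-\operatorname{length}(i)}$. In round $t$, a program reads the side information received so far, which is a sequence fixed in advance. If it gives no answer within $2^t$ steps, it recommends a default action.

**Corollary 13.** *Fix $K$, and consider this class of experts.*

*(i) For each $\rho$, there is a learner which does not know the horizon and has expected regret $O((1+\operatorname{length}(i))T^\beta L_d)$. This holds for all $T\ge2$ and all $i$, in every environment that fades at rate $\rho^j$.*

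*(ii) There is one learner such that, in every environment that fades at some rate $\varphi_j\to0$, we have $\limsup_T\Delta^i/T\le0$ almost surely for all $i$.*

**Proof.** Restart Relay, with $\kappa=1$, on phases of lengths $T'=2,4,8,\dots$. The verification of (4) allows any history before a block, so Theorem 7 applies to every phase, including an unfinished one. Summing over the phases gives (i).

For (ii), take $m=\lceil\frac12\log_KT'\rceil$ and $\delta_j=m$, which is valid for every rate. The algorithm does not use $\varepsilon$. We have $\Gamma=O((T')^{5/6}\log T')$ and $\varepsilon=\varphi_m\to0$. For each $T$, apply the probability bound with $\gamma=T^{-3}$ to the $O(\log T)$ phases up to round $T$. The Borel–Cantelli lemma completes the proof. □

It suffices to keep the finitely many programs of length at most $T'$ in a phase of length $T'$. The phases that omit program $i$ have total length at most $2\operatorname{length}(i)$.

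## 4. Lower bounds

We need a version of the argument of [7] with a prescribed gap and fractional choices, and include its proof.

Let $H\le T$. For $t\ge1$, obtain $t^-$ by clearing the lowest nonzero binary digit of $t$. Put $W_0=0$ and $W_t=W_{t^-}+\xi_t$, where the $\xi_t$ are independent centred Gaussians of variance $1/(1024\ell)$. Let

$$\chi(x)=\min\{\tfrac12,\max\{0,x+\tfrac14\}\}.$$

Consider the following game of $H$ rounds, with $n\ge2$, gap $\theta\ge0$ and penalty $\delta\ge0$. A hidden index $U$ is uniform on $\{1,\dots,n\}$ and independent of $W$. In round $t$, the player chooses $b_t\in[0,1]^n$ with $\|b_t\|_1\le1$ and observes $Y_t=W_t-\theta b_t^U$. Its total payment is

$$\sum_{t=1}^H\big(\chi(Y_t)-\chi(W_t-\theta)\big)+\delta S,\qquad S=\frac12\sum_{t=2}^H\|b_t-b_{t-1}\|_1.\tag{5}$$

**Lemma 14.** *Every player has expected payment at least $\theta H/4$, provided that*

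$$256\,\ell\,\theta\le\min\Big\{1,\ \max\big\{\sqrt{n/H},\ (n\delta/H)^{1/3}\big\}\Big\}.$$

**Proof.** We may assume that the player is deterministic. Put $b_0=0$, $Y_0=0$ and $V=\sum_t\|b_t-b_{t^-}\|_1$. Always $V\le2H$.

If the inner maximum is attained by its second term, modify the player as follows. As soon as $S$ would exceed $\theta H/\delta$, it repeats its last vector forever. The first sum in (5) always lies in $[0,\theta H]$. So the original payment is at least the first sum for the modified player. Each round belongs to at most $\ell$ of the intervals $(t^-,t]$, so the modified player has $V\le\ell(2\theta H/\delta+1)$.

In either case it suffices to bound the first sum, and the hypothesis gives

$$512\,\ell\,\theta^2V/n\le1/64.$$

Let $\mathbf P_u$ be the law of the observations given $U=u$, and $\mathbf P_0$ their law if $Y_t=W_t$. Under $\mathbf P_u$, we have $Y_t-Y_{t^-}=\xi_t-\theta(b_t^u-b_{t^-}^u)$. The chain rule gives

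$$\frac1n\sum_u\mathrm{KL}(\mathbf P_0\|\mathbf P_u)=\frac{512\,\ell\,\theta^2}{n}\,\mathbf E_0\sum_t\|b_t-b_{t^-}\|_2^2\le\frac1{64}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbf P_0$ and $\mathbf P_u$ is at most $\frac18$. Hence

$$\mathbf E\sum_tb_t^U\le H/n+H/8\le5H/8.$$

Each $W_t$ is a sum of at most $\ell$ increments, so $\mathbf P(|W_t|>\frac18)\le\frac1{16}$. If $|W_t|\le\frac18$, the $t$-th term of the first sum equals $\theta(1-b_t^U)$. Otherwise it is nonnegative. The expectation of the sum is therefore at least $\theta H(\frac38-\frac1{16})\ge\theta H/4$. □

**Proof of the lower bounds in Theorems 1–3.** Assume (3), and let $j$ be the smallest maximizer in (2). We first check that $j\le\ell$. For $\varphi_j=2^{-j}$, this follows from $R^*\ge1$. For $n_j=K^j$, suppose that $j\ge2$ and $K^{j-1}\ge T$. Then $G_{j-1}\ge T$, so the index $j-1$ would be at least as good.

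Put

$$n=\min\{n_j,T\},\qquad q=\max\{1,\lfloor\kappa/(4\ell)\rfloor\},\qquad H=\lfloor T/q\rfloor-j,\qquad\delta=\varphi_j/8.$$

Then $n\ge2$, $n^q\le N$, $q\ge\kappa/(8\ell)$ and $T/(2q)\le H\le T/q$. Let

$$\theta=\frac1{256\ell}\min\Big\{\varphi_{j-1},\ \max\big\{\sqrt{n/H},\ (n\delta/H)^{1/3}\big\}\Big\}.$$

If $n=T$, the minimum equals $\varphi_{j-1}$. Otherwise we use $1/H\ge\kappa/(8\ell T)$. In both cases,

$$\theta T=\Omega(R^*/\ell^{3/2}).\tag{6}$$

Divide time into $q$ segments, each consisting of $j$ idle rounds followed by $H$ active rounds. Leftover rounds are idle. The adversary's cost function is zero in idle rounds. Each segment gets an independent copy of $(U,W)$.

There is one expert for each of the $n^q$ ways to assign an index $u$ to every segment. We compare the learner with the expert whose indices are all correct. A lower bound on the average regret implies the same bound for some realization.

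*Fading memory.* Identify the indices with $n$ distinct action sequences of period $j$. In each segment, an expert plays the sequence assigned to it. Let $b_t^u=1$ if the last $j$ actions agree with sequence $u$, and $b_t^u=0$ otherwise. At most one coordinate is nonzero. The cost of an active round is

$$\chi(W_t-\theta b_t^U)+\delta\,\mathbb 1_{a_t\ne a_{t-j}},$$

where $W$ is indexed within the segment.

For each realization of the variables $(U,W)$, this deterministic environment fades at the required rate. Indeed, agreement on the last $j+1$ actions gives equal costs. Agreement on the last $j$ gives a difference of at most $\delta\le\varphi_j$. In any case, the difference is at most $\theta+\delta\le\varphi_{j-1}$.

The correct expert pays $\chi(W_t-\theta)$ in every active round. Moreover, $b_t\ne b_{t-1}$ implies $a_t\ne a_{t-j}$, and the learner's observations can be computed from $Y_t$ and its own actions. So its regret in a segment is at least the payment (5) of some player. By Lemma 14, the total expected regret is at least $q\theta H/4\ge\theta T/8$. With (6), this proves the lower bound in Theorem 3(ii).

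For $\varphi_j=\rho^j$, evaluate (2) at $j=1$ and at an index with $\rho^j$ of order $(\kappa/T)^{1/(d+2)}$. This gives $R^*=\Omega(\kappa^{1-\beta}T^\beta)$, so the exponent is optimal.

*Movement costs.* Let $r=2^{-j-1}$. A maximal set of points with mutual distances greater than $r$ has at least $n_j$ elements, because the closed $r$-balls around them cover $X$. Take $n$ of them, $y_1,\dots,y_n$. An expert stays at its assigned point during each segment. In active rounds, put

$$b^u(x)=\max\{0,\ 1-4\operatorname{dist}(x,y_u)/r\},\qquad f_t(x)=\chi(W_t-\theta b^U(x)).$$

The functions $b^u$ have disjoint supports, and $f_t$ is $1$-Lipschitz because $\theta\le r/4$. Since $\delta=r/4$, we also have

$$\operatorname{dist}(x,x')\ge\tfrac\delta2\|b(x)-b(x')\|_1.$$

The correct expert moves a total distance of at most $q$. By Lemma 14, the expected regret is at least $\theta T/8-q$. The index $j=1$ in (2) shows that $R^*\ge\kappa^{1/3}T^{2/3}\ge\kappa\log^2T$. As $q\le\kappa$, the term $q$ is at most half of $\theta T/8$ for $T\ge T_0$, by (6). This proves the lower bound in Theorem 1(ii).

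*Stable systems.* Take $X=[0,1]^d$ with the maximum metric, and $F_t(x,a)=a$. Then $n_j\ge2^{jd}$. Repeat the last construction with $\delta=0$ and with $2^{-j}$ of order $(\kappa/T)^{1/(d+2)}$. The expected regret is at least

$$\theta T/8=\Omega\big(\kappa^{1/(d+2)}T^{(d+1)/(d+2)}/\ell^{3/2}\big).$$

This completes the proof of Theorem 2. □

Finally, we show that recovery of the individual experts cannot replace the assumptions of Theorem 3. Allow experts to read the learner's past actions. Say that they *recover at rate* $\rho$ if following any one of them for $r$ rounds, from any two histories of equal length, gives final costs within $\rho^r$ of each other.

**Proposition 15.** *Fix $K\ge3$ and $0<\rho<1$, and let $d'=\log(K-1)/\log(1/\rho)$. For large $T$, there is a class of at most $T$ experts with the following property. Every learner has expected regret*

$$\Omega\big(T^{(d'+2)/(d'+3)}/\log T\big)$$

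*relative to one of them, in some deterministic environment in which they recover at rate $\rho$. For $\rho<1-1/K$, this exponent exceeds the one in Theorem 3(i).*

**Proof.** Call one action *reset*. Choose $j$ with $\rho^j$ of order $T^{-1/(d'+3)}$. Consider the $n=(K-1)^j\le T$ sequences of period $j$ over the other actions. Expert $u$ continues sequence $u$ if all actions since the last reset, or since the start, agree with it. Otherwise it recommends a reset.

Let $b_t^u=1$ if there are at least $j$ such actions and all agree with $u$, and let $b_t^u=0$ otherwise. Put

$$\delta=\rho/2,\qquad\theta=\min\{\rho^j,(n\delta/T)^{1/3}\}/(256\ell).$$

The cost is $\chi(W_t-\theta b_t^U)$, plus $\delta$ for a reset.

An expert resets only in the first round in which it is followed. Its costs from two histories therefore differ by at most $\delta+\theta$ in that round, by at most $\theta$ in rounds $2,\dots,j$, and not at all afterwards. So the experts recover at rate $\rho$.

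Between resets, $b_t$ leaves zero at most once. Hence $S$ is at most the number of resets plus one. Lemma 14 with $H=T$ gives expected regret at least $\theta T/4-\delta-j\theta$ relative to expert $U$, which has the stated order. The last assertion holds because $d'>0$, and $1+d'>d$ is equivalent to $\rho<1-1/K$. □

## References

[1] N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh, Online control with adversarial disturbances, in: ICML, 2019.

[2] R. Arora, Minimax-optimal policy regret in partially observable Markov games, arXiv:2606.02363, 2026.

[3] R. Arora, O. Dekel, A. Tewari, Online bandit learning against an adaptive adversary: From regret to policy regret, in: ICML, 2012.

[4] P. Auer, N. Cesa-Bianchi, Y. Freund, R.E. Schapire, The nonstochastic multiarmed bandit problem, SIAM Journal on Computing 32 (1) (2002) 48–77.

[5] A. Cassel, T. Koren, Bandit linear control, in: NeurIPS, 2020.

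[6] D.P. de Farias, N. Megiddo, Combining expert advice in reactive environments, Journal of the ACM 53 (5) (2006).

[7] O. Dekel, J. Ding, T. Koren, Y. Peres, Bandits with switching costs: $T^{2/3}$ regret, in: STOC, 2014.

[8] P. Gradu, J. Hallman, E. Hazan, Non-stochastic control with bandit feedback, in: NeurIPS, 2020.

[9] Y. Hu, S. Wager, Off-policy evaluation in partially observed Markov decision processes under sequential ignorability, Annals of Statistics 51 (2023).

[10] R. Kleinberg, A. Slivkins, E. Upfal, Multi-armed bandits in metric spaces, in: STOC, 2008.

[11] T. Koren, R. Livni, Y. Mansour, Bandits with movement costs and adaptive pricing, in: COLT, 2017.

[12] T. Koren, R. Livni, Y. Mansour, Multi-armed bandits with metric movement costs, in: NeurIPS, 2017.

[13] Y. Li, J.A. Preiss, N. Li, Y. Lin, A. Wierman, J.S. Shamma, Online switching control with stability and regret guarantees, in: L4DC, 2023.

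[14] N. Merhav, E. Ordentlich, G. Seroussi, M.J. Weinberger, On sequential strategies for loss functions with memory, IEEE Transactions on Information Theory 48 (7) (2002).

[15] G. Neu, Explore no more: Improved high-probability regret bounds for non-stochastic bandits, in: NeurIPS, 2015.

[16] J. Poland, Nonstochastic bandits: Countable decision set, unbounded costs and reactive environments, Theoretical Computer Science 397 (2008) 77–93.

[17] Y. Seldin, G. Lugosi, A lower bound for multi-armed bandits with expert advice, in: European Workshop on Reinforcement Learning, 2016.

[18] Y. Xu, Online control via counterfactual tracking, arXiv:2607.13029, 2026.
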